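\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\new}{\mathrm{new}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of In-Context Reward Adaptation with Response Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reward model that serves many people must adapt to preferences it did not meet in training. The main theorem of Sun, Xu and Wei (2026) states that linear attention can do so in context when choices come with response times: with $N$ demonstrations and $K$ annotators per demonstration, the trained attention matrix is within $\mathcal{O}(N^{-1/2}+K^{-1/2})$ of the inverse second moment of the features. In this work, we give a simpler proof. The query and the demonstrations have the same law, so the gradient of the loss at the target matrix is exactly a covariance matrix divided by $N$. This identity replaces the original perturbation analysis. It also removes the norm constraint on the parameters and improves the rate to $\mathcal{O}(N^{-1}+K^{-1})$, where the second term disappears once $K$ exceeds a constant. We deduce the guarantee for unseen humans, and we give a short proof of the companion impossibility theorem for binary labels.
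\end{abstract}

\section{Introduction}

Reinforcement Learning from Human Feedback (RLHF) learns rewards from comparisons made by people who often disagree. One way to accommodate a new person without retraining is to place a few of that person's comparisons in the prompt of a transformer. Sun, Xu and Wei \cite{sun2026} analyze this approach for one layer of linear attention. With binary labels, they show that the predicted choice probabilities can stay biased however long the prompt is (their Theorem~2). Their main theorem (Theorem~3, with Corollary~1) is the positive counterpart: if each label is an average choice divided by an average response time, training recovers a matrix that decodes every reward parameter.

Their proof treats the training loss as a perturbation of its limit. It splits the difference of the two gradients into three error terms, estimates each using a norm bound on the parameters, and transfers the estimates to the minimizers. The estimates rest on a lemma about ratios of sample means, obtained from a Taylor expansion whose remainder is not controlled.\footnote{Lemma~1 of \cite{sun2026} asserts $\E(\bar X/\bar Y-\E X_1/\E Y_1)^2=\mathcal{O}(1/n)$ for means of $n$ i.i.d.\ variables. It needs further hypotheses: for $X_i=1$ and $Y_i\sim\mathcal{N}(1,1)$, the expectation is infinite for every $n$. We prove the case of response times directly.}

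In this work, we show that the two losses need not be compared. The ratio labels are biased, but the query label has the same bias as the demonstration labels, and at the target matrix the two cancel exactly. What remains of the gradient is the covariance of an average of $N$ independent vectors. The theorem then follows from one quadratic identity and a lower bound on an eigenvalue. The facts we need about the labels come from Jensen's inequality and textbook properties of Brownian motion, with no series expansion.

We also shorten the impossibility proof. The original locates the trained weight through an integral equation. We observe that two human types already require different weights, so the trained weight need not be located. No result of \cite{sun2026} is used in either proof.

\subsection*{Related Work}

\paragraph{Reward modeling with response time.}
The model and the statements reproved here are due to \cite{sun2026}, and we know of no other proof of them. The choice probability and mean response time of the drift--diffusion model are classical \cite{palmer2005}. Li et al.\ \cite{li2024} use the ratio of choices to response times to estimate linear rewards. Sawarni et al.\ \cite{sawarni2025} study robust losses for such data, and Echenique et al.\ \cite{echenique2026} construct an exactly unbiased estimator of the drift. We keep the biased ratio, since it is the label in the theorem.

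\paragraph{In-context learning.}
Writing the risk of linear attention as an explicit quadratic is a standard technique, which we take from \cite{ahn2023,mahankali2023,zhang2024}. The closest precedent is Zhang, Frei and Bartlett \cite{zhang2024}. For Gaussian features and noiseless linear training labels, they find the exact optimum, its $1/N$ correction, and an excess prediction error of order $1/M+1/N^2$ on prompts of length $M$. Mahankali et al.\ \cite{mahankali2023} allow nonlinear labels under rotational invariance. Gu, Xu and Zdeborov\'a \cite[Appendix~E.3]{gu2026} use conditional independence of the query and the demonstrations to compute the optimum for single-index labels and isotropic features. Our contribution is to apply this kind of computation to the ratio labels, with no symmetry assumption, in place of a perturbation argument.

\section{In-Context Learning Framework}
\label{sec:framework}

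We recall the setting of \cite{sun2026}, writing $\phi$ for their difference feature $\tilde\phi$ and omitting the index of the human type.

\subsection{Preference Model}

A human type is a vector $\theta\in\R^d$, drawn during training from a distribution $\mathcal{H}$. A comparison is described by a feature $\phi\sim P_\phi$ in $\R^d$, independent of $\theta$. The choice $z\in\{-1,1\}$ obeys the Bradley--Terry law
\[
\P(z=1\mid\theta,\phi)=\sigma(\theta^\top\phi),\qquad \sigma(x)=(1+e^{-x})^{-1}.
\]
Each comparison receives a real label $o$. It is the choice itself in Section~\ref{sec:binary} and a ratio in Section~\ref{sec:time}. Given $\theta$, the demonstrations $(\phi^1,o^1),\dots,(\phi^N,o^N)$ and the query $(\phi^q,o^q)$ are independent copies of $(\phi,o)$.

\subsection{Transformer and Training}

The linear-attention layer with parameter $U\in\R^{d\times d}$ outputs
\begin{equation}\label{eq:output}
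\hat o^q=\hat s^\top U\phi^q,\qquad \hat s=\frac1N\sum_{l=1}^N o^l\phi^l .
\end{equation}
Training minimizes an expected loss over $\mathcal{U}=\{U:\|U\|_F\le R\}$. We allow any $R\in(0,\infty]$, so both constrained and unconstrained training are covered. At test time, the trained matrix is used in \eqref{eq:output} with $M$ demonstrations from a fixed type $\theta_\new$, and the output is denoted $\hat o^q_\new$.

\section{Impossibility of Adaptation from Binary Preferences}
\label{sec:binary}

In this section $o=z$. The transformer assigns probability $\sigma(\hat o^q)$ to the choice $+1$, and $U_N^*$ minimizes the cross-entropy loss
\[
L_N(U)=\E\log\bigl(1+\exp(-z^q\,\hat s^\top U\phi^q)\bigr)
\]
over $\mathcal{U}$. For a new human, the total variation distance between the predicted and true laws of the choice is
\[
d_{\mathrm{TV}}(\phi^q)=\bigl|\sigma(\hat o^q_\new)-\sigma(\theta_\new^\top\phi^q)\bigr|.
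\]
The following is Theorem~2 of \cite{sun2026} with an explicit example (see Appendix~\ref{apx:binary} for the proof).

\begin{theorem}[Failure with Binary Labels]\label{thm:binary}
Let $d=1$, let $P_\phi$ be uniform on $\{-1,1\}$, and let $\mathcal{H}$ be uniform on $\{1,2\}$. There is $\theta_\new\in\operatorname{supp}(\mathcal{H})$ such that, almost surely, $\lim_{N,M\to\infty}d_{\mathrm{TV}}(\phi^q)$ exists and is positive for every $\phi^q\ne0$.
\end{theorem}

This covers every query in the support of $P_\phi$. No example can cover $\phi^q=0$, where both probabilities equal $1/2$.

\section{Adaptation with Response Time}
\label{sec:time}

An annotator with drift $v=\theta^\top\phi$ follows the process $S(\tau)=v\tau+W(\tau)$, where $W$ is a standard Brownian motion. The response time $t$ is the first time that $|S|=1/2$, and the choice is $z=2S(t)$. It is classical \cite{palmer2005} that
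\begin{equation}\label{eq:ddm}
\P(z=1\mid v)=\sigma(v),\qquad \E[t\mid v]=\frac{\tanh(v/2)}{2v}\le\frac14,
\end{equation}
where the quotient is read as $1/4$ at $v=0$.

\paragraph{Labels and training objective.}
Each comparison is shown to $K$ annotators of the same type, whose Brownian motions are independent. Their answers $(z_k,t_k)$ give the label
\[
o=\frac{\bar z}{\bar t},\qquad \bar z=\frac1K\sum_{k=1}^K z_k,\qquad \bar t=\frac1K\sum_{k=1}^K t_k .
\]
Put $\Sigma=\E[\phi\phi^\top]$ and $\Theta=\E[\theta\theta^\top]$. The training loss and the limiting loss are
\begin{equation}\label{eq:losses}
L_{N,K}(U)=\tfrac12\E(\hat s^\top U\phi^q-o^q)^2,\qquad
L_\infty(U)=2\,\E\bigl(\theta^\top(\Sigma U-I)\phi^q\bigr)^2 .
\end{equation}
Our argument does not use the convergence $L_{N,K}\to L_\infty$, but we verify it at the end of Appendix~\ref{apx:cor}.

\paragraph{The trained matrix.}
The labels enter the optimization only through
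\begin{equation}\label{eq:GC}
g(\theta)=\E[o\phi\mid\theta],\qquad G=\E\bigl[g(\theta)g(\theta)^\top\bigr],\qquad C=\E\bigl[\Cov(o\phi\mid\theta)\bigr].
\end{equation}
The matrices $G$ and $C$ are positive semidefinite, and they depend on $K$ but not on $N$. The key identity, valid for every $N$ and $K$, is
\[
\nabla L_{N,K}(\Sigma^{-1})=C/N .
\]
It leads to the main theorem (see Appendix~\ref{apx:main} for the proof).

\begin{theorem}[Convergence with Response Time]\label{thm:main}
Assume that $\|\phi\|\le B$ almost surely, that $\Sigma$ and $\Theta$ are finite and of full rank, and that $U^*:=\Sigma^{-1}$ lies in $\mathcal{U}$. There are constants $c$ and $K_0$, depending only on $B$, $P_\phi$ and $\mathcal{H}$, such that for all $N,K\ge1$:
\begin{enumerate}
\item[(i)] $L_{N,K}$ and $L_\infty$ are strongly convex on $\R^{d\times d}$;
\item[(ii)] $L_\infty$ is minimized at $U^*$ and nowhere else;
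\item[(iii)] the unique minimizer $U^*_{N,K}$ of $L_{N,K}$ over $\mathcal{U}$ satisfies
\[
\|U^*_{N,K}-U^*\|_F\le c\,(N^{-1}+K^{-1}),
\]
and the term $K^{-1}$ can be dropped when $K\ge K_0$.
\end{enumerate}
\end{theorem}

This contains Theorem~3 of \cite{sun2026}, where the rate is $\mathcal{O}(N^{-1/2}+K^{-1/2})$. The condition $U^*\in\mathcal{U}$ is implicit there, since $U^*$ is asserted to be a minimizer, and it is vacuous for $R=\infty$.

\paragraph{Prediction for unseen humans.}
A bias--variance decomposition turns Theorem~\ref{thm:main} into a guarantee at test time (see Appendix~\ref{apx:cor} for the proof).

\begin{corollary}[Adaptation to an Arbitrary Type]\label{cor:new}
Under the assumptions of Theorem~\ref{thm:main}, there is a constant $c'$, depending only on $B$, $P_\phi$ and $\mathcal{H}$, such that for all $\theta_\new\in\R^d$ and $M,N,K\ge1$,
\[
\E\bigl(\hat o^q_\new-2\theta_\new^\top\phi^q\bigr)^2\le c'\,(1+\|\theta_\new\|^2)\,(M^{-1}+N^{-2}+K^{-1}).
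\]
\end{corollary}

This implies the bound $\mathcal{O}(M^{-1}+N^{-1}+K^{-1}+(NK)^{-1/2})$ in Corollary~1 of \cite{sun2026}.

\section{Limitations}

Like the original results, ours concern one linear-attention layer trained on the expected loss, with the same feature distribution in training and testing. Theorem~\ref{thm:binary} is a statement about this architecture and does not exclude other estimators based on binary labels. The cancellation behind Theorem~\ref{thm:main} uses the fact that the query and the demonstrations are labeled in the same way. We do not reprove the auxiliary convergence rates for the binary loss (Theorem~1 of \cite{sun2026}), which our arguments do not need.

\section{Conclusion}

The convergence theorem for in-context reward adaptation follows from an exact expansion of the loss around $\Sigma^{-1}$. The expansion also separates the roles of the two sample sizes. The prompt length $N$ governs the error in the trained matrix, while $K$ only has to be large enough to keep $G$ well conditioned. Beyond that point, the bias of the labels affects our bounds only at test time.

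\appendix

\section{Proof of Theorem \ref{thm:binary}}\label{apx:binary}

\begin{proof}
Given $\theta$, the sign $z\phi$ has mean $\tanh(\theta/2)$. Let $\bar L$ be $L_N$ with $\hat s$ replaced by this mean. The function $\ell(x)=\log(1+e^{-x})$ is $1$-Lipschitz and $\operatorname{Var}(\hat s\mid\theta)\le1/N$, so $|L_N(u)-\bar L(u)|\le|u|/\sqrt N$.

Both losses have the form $\E\,\ell(uX)$, where $X$ is bounded and takes each sign with positive probability. They are therefore strictly convex and tend to infinity as $|u|\to\infty$. Let $u_N$ and $\bar u$ be their minimizers on $\R$. For each $\varepsilon>0$ and all large $N$ we have $L_N(\bar u)<L_N(\bar u\pm\varepsilon)$, and convexity gives $|u_N-\bar u|<\varepsilon$. Since $U_N^*$ is $u_N$ clipped to $[-R,R]$, it converges to some $\bar U\in\R$.

By the strong law of large numbers, almost surely and for every $\phi^q$,
\[
\lim_{N,M\to\infty}d_{\mathrm{TV}}(\phi^q)=\bigl|\sigma\bigl(\bar U\tanh(\theta_\new/2)\,\phi^q\bigr)-\sigma(\theta_\new\phi^q)\bigr| .
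\]
This is positive for all $\phi^q\neq0$ unless $\bar U\tanh(\theta_\new/2)=\theta_\new$. That equation cannot hold for both $\theta_\new=1$ and $\theta_\new=2$, because $\tanh(1)<2\tanh(1/2)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{apx:main}

\begin{proof}
Write $\lambda(\cdot)$ for the least eigenvalue. Averaging \eqref{eq:moments} of Lemma~\ref{lem:label} over $\theta\sim\mathcal{H}$ gives a finite constant $b$, independent of $K$, with
\begin{equation}\label{eq:b}
\tr(G+C)=\E\|o\phi\|^2\le b,\qquad \E\|g(\theta)-2\Sigma\theta\|^2\le b/K .
\end{equation}

Given $\theta$, the vector $\hat s$ averages $N$ independent copies of $o\phi$, and $o^q\phi^q$ is one more copy. Hence
\[
A:=\E[\hat s\hat s^\top]=G+C/N,\qquad \E\bigl[\hat s\,(o^q\phi^q)^\top\bigr]=G .
\]
Since $\phi^q$ is independent of $\hat s$, expanding the square in \eqref{eq:losses} gives
\[
L_{N,K}(U)=\tfrac12\tr(U^\top AU\Sigma)-\tr(U^\top G)+\tfrac12\E o^2 ,
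\]
where $\E o^2<\infty$ by Lemma~\ref{lem:label}. The gradient $AU\Sigma-G$ equals $C/N$ at $U^*$. Thus, for every $V\in\R^{d\times d}$,
\begin{equation}\label{eq:key}
L_{N,K}(U^*+V)-L_{N,K}(U^*)=\tfrac12\tr(V^\top AV\Sigma)+\tfrac1N\tr(V^\top C).
\end{equation}

\emph{Parts (i) and (ii).}
Given $(\theta,\phi)$, all $K$ annotators agree with positive probability, and then $o\ne0$. Since $\Sigma\succ0$, it follows that
\[
NA\succeq G+C=\E[o^2\phi\phi^\top]\succ0 .
\]
As $\tr(V^\top AV\Sigma)\ge\lambda(A)\lambda(\Sigma)\|V\|_F^2$, the quadratic \eqref{eq:key} is strongly convex. Likewise $L_\infty(U^*+V)=2\tr(V^\top\Sigma\Theta\Sigma V\Sigma)$ is a positive definite quadratic form in $V$, because $\gamma:=\lambda(\Sigma\Theta\Sigma)>0$. This proves both parts.

\emph{Part (iii).}
For $V=U^*_{N,K}-U^*$, the left side of \eqref{eq:key} is at most zero. Using $\|C\|_F\le\tr C\le b$, we get $\frac12\lambda(A)\lambda(\Sigma)\|V\|_F^2\le b\|V\|_F/N$, that is,
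\begin{equation}\label{eq:V}
\|V\|_F\le\frac{2b}{\lambda(\Sigma)\,\lambda(NG+C)} .
\end{equation}
Let $K\ge K_0:=b/\gamma$. For every unit vector $u$, the triangle inequality in $L^2$ and \eqref{eq:b} give
\[
\sqrt{u^\top Gu}=\|u^\top g(\theta)\|_{L^2}\ge\|2u^\top\Sigma\theta\|_{L^2}-\sqrt{b/K}\ge2\sqrt\gamma-\sqrt\gamma .
\]
So $\lambda(NG+C)\ge N\gamma$, and $\|V\|_F\le 2b/(\lambda(\Sigma)\gamma N)$. For the finitely many $K<K_0$, we have $\lambda(NG+C)\ge\lambda(G+C)>0$. Then \eqref{eq:V} is at most a constant $c_1$ independent of $N$ and $K$, and $c_1\le c_1K_0/K$.
\end{proof}

\section{Proof of Corollary \ref{cor:new}}\label{apx:cor}

\begin{proof}
Write $\theta=\theta_\new$, $U=U^*_{N,K}$ and $V=U-U^*$, and let $\hat s$ be the average over the $M$ test demonstrations. The two bounds in \eqref{eq:moments} control its variance and its bias, so
\begin{equation}\label{eq:s}
\E\|\hat s-2\Sigma\theta\|^2\le B^2\kappa(B\|\theta\|)\,(M^{-1}+K^{-1}),
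\end{equation}
where $\kappa$ is the quadratic function in Lemma~\ref{lem:label}. Since $\Sigma U^*=I$,
\[
\hat o^q_\new-2\theta^\top\phi^q=(\hat s-2\Sigma\theta)^\top U\phi^q+2\theta^\top\Sigma V\phi^q .
\]
Therefore
\[
\E(\hat o^q_\new-2\theta^\top\phi^q)^2\le2B^2\|U\|_F^2\,\E\|\hat s-2\Sigma\theta\|^2+8B^2\|\Sigma\theta\|^2\|V\|_F^2 .
\]
Theorem~\ref{thm:main} gives $\|U\|_F\le\|U^*\|_F+2c$ and $\|V\|_F^2\le2c^2(N^{-2}+K^{-2})$. Together with \eqref{eq:s}, this proves the claim.
\end{proof}

The same estimate identifies the limiting loss. Averaging \eqref{eq:s} over $\theta\sim\mathcal{H}$ with $M=N$ shows that $\hat s-2\Sigma\theta\to0$ in $L^2$ as $N,K\to\infty$. Lemma~\ref{lem:label} shows that $o^q-2\theta^\top\phi^q\to0$ in $L^2$. Hence $L_{N,K}(U)\to L_\infty(U)$ for every $U$.

\section{A Lemma on the Labels}\label{apx:lemma}

We use two textbook facts about a standard Brownian motion $W$. The maximal inequality states that $\P(\sup_{\tau\le T}|W(\tau)|\ge a)\le2e^{-a^2/(2T)}$ for $a,T>0$ \cite[Chapter~II, \S1]{revuz1999}. Wald's identities state that $\E W(t)=0$ and $\E W(t)^2=\E t$ for every stopping time $t$ of finite mean \cite[Section~2.4]{morters2010}.

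\begin{lemma}\label{lem:label}
Let $\kappa(v)=40v^2+8192$. For every fixed drift $v$ and every $K\ge1$,
\[
\E o^2\le\kappa(v),\qquad \E(o-2v)^2\le\kappa(v)/K .
\]
Consequently, if $\|\phi\|\le B$ almost surely, then for every $\theta$,
\begin{equation}\label{eq:moments}
\E\bigl[\|o\phi\|^2\mid\theta\bigr]\le B^2\kappa(B\|\theta\|),\qquad
\|g(\theta)-2\Sigma\theta\|^2\le B^2\kappa(B\|\theta\|)/K .
\end{equation}
\end{lemma}

\begin{proof}
If $1/t>x>4|v|$, then $|W(t)|\ge\frac12-|v|t\ge\frac14$ at a time before $1/x$. By the maximal inequality, this has probability at most $2e^{-x/32}$. Hence
\[
\E t^{-2}=\int_0^\infty2x\,\P(1/t>x)\,dx\le16v^2+4096 .
\]
Jensen's inequality gives $\bar t^{\,-2}\le\frac1K\sum_kt_k^{-2}$. Since $|\bar z|\le1$, we obtain $\E o^2\le\E t^{-2}\le\kappa(v)$.

Next let $\xi_k=z_k-2vt_k=2W_k(t_k)$, with average $\bar\xi$, so that $o-2v=\bar\xi/\bar t$. By Wald's identities and \eqref{eq:ddm}, $\E\xi_k=0$ and $\E\xi_k^2=4\E t\le1$. Also $\E[\xi_1^2t_1^{-2}]\le2\E t^{-2}+8v^2\le\kappa(v)$. The same Jensen bound and symmetry among the annotators give
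\[
\E(o-2v)^2\le\E\bigl[\bar\xi^{\,2}t_1^{-2}\bigr]
=\frac{\E[\xi_1^2t_1^{-2}]+(K-1)\,\E\xi_1^2\;\E t_1^{-2}}{K^2}\le\frac{\kappa(v)}{K}.
\]
The cross terms vanish because each contains a centered factor $\xi_k$, with $k\ne1$, that is independent of the other factors.

Finally, \eqref{eq:moments} follows by conditioning on $\phi$, since $|\theta^\top\phi|\le B\|\theta\|$ and $g(\theta)-2\Sigma\theta=\E[(o-2\theta^\top\phi)\phi\mid\theta]$.
\end{proof}

\end{document}
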